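\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dto}{\xrightarrow{\mathrm d}}
\newcommand{\pto}{\xrightarrow{\mathrm p}}
\allowdisplaybreaks

\begin{document}
\title{\bf Auto Distance Covariance without a Mean: Null Limits and a Sharp Tail Condition for the Wild Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With the Brownian distance kernel, the AutoHSIC statistic is the $\mathcal U$-centred auto distance covariance. Its wild bootstrap test has been justified under four moments and has been seen to overreject for Cauchy data. We determine how heavy the tails may be, for non-constant i.i.d.\ observations in a separable Hilbert space, fixed lags and Rademacher weights. The test has asymptotically exact size whenever $\Pr(\|X\|>r)=O(1/r)$. For multivariate Cauchy data this holds uniformly in the dimension. The bound $1/r$ cannot be enlarged by any factor that tends to infinity. For power tails of index $\alpha\le1$ with a limiting angular law, we find the limits of the statistic and of the bootstrap $p$-value. The statistic is asymptotically normal at $\alpha=1$. For $1/2<\alpha<1$ its limit is totally skewed and $2\alpha$-stable, the $p$-value has limiting mean $1/(2\alpha)$, and the test is conservative at small levels. The asymptotic size of the $5\%$ test tends to zero as $\alpha\downarrow1/2$, yet equals one at $\alpha=1/2$. For $\alpha<1/2$ all lags share one random limit, and the $5\%$ portmanteau test with $22$ or more lags rejects the true null with probability tending to one.
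\end{abstract}

\section{Introduction}\label{sec1}

A test of serial independence is often applied before anything is known about the tails of the data. It is therefore useful to know how heavy the tails may be before the test loses its level. For sample autocorrelations, a limit theory under infinite variance has long been available \citep{DR86}. For distance-based tests much less is known.

Distance covariance \citep{SRB07,Lyons13} is the Hilbert--Schmidt independence criterion (HSIC) of the Brownian distance kernel \citep{SSGF13}. For two independent samples with finite means, its null limit is a weighted sum of chi-squared variables; see \citet{Edelmann26} for recent work on approximating this law. \citet{Janson21} found minimal moment conditions for the definitions of the population quantity and proved consistency under first moments. For time series, the auto distance covariance was introduced by \citet{Zhou12} and studied for general weight measures by \citet{DMMW18}. \citet{JGS24} calibrated its $\mathcal U$-centred version by the wild bootstrap of \citet{DM94}. \citet{LXZ26} extended this test to general kernels under the name AutoHSIC. For the Brownian distance kernel, both of these papers prove bootstrap validity under $\E\|X\|^4<\infty$.

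\citet{LXZ26} also ran the test on multivariate Cauchy data. With $200$ observations, their $5\%$ single-lag tests with the Brownian distance kernel rejected in $4.2$--$4.5\%$ of replications in dimension one, and in $9.7$--$10.8\%$ in dimension $160$. Does this reflect an inconsistent bootstrap, an effect of the dimension, or only a small sample? More generally, at what tail weight does the test break down, and in which direction?

The sample mean is a natural point of comparison. Its ordinary bootstrap is consistent only in the domain of attraction of the normal law \citep{Athreya87,GZ89}, while its wild bootstrap remains valid for symmetric data with infinite variance \citep{CGT13}. Stable limits for U-statistics of independent observations were obtained from Poisson approximation by \citet{DDMS02}. \citet{GKLZ01} showed, for the law of the iterated logarithm, that a degenerate kernel with infinite variance is governed by its operator norm and truncated second moment. We use both of these last ideas. They do not answer our question directly, because here the lagged pairs overlap, both factors of the kernel are heavy-tailed, and the empirical centring can become the leading term. We know of no earlier null limit for the auto distance covariance in the regimes of Table~\ref{tab1} with $\alpha\le1$.

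This paper makes three contributions. First, we prove that the wild bootstrap is consistent under the sole tail condition $\Pr(\|X\|>r)=O(1/r)$. This includes laws for which the chi-squared limit no longer holds. In particular, the overrejection for Cauchy data vanishes as the sample grows, uniformly in the dimension. Second, we show that this tail bound is the largest possible: under any bound $\omega(r)/r$ with $\omega(r)\to\infty$, there is a fixed law for which the size tends to one along a subsequence. Third, for power tails of every index $\alpha\le1$ with a limiting angular law, we identify the limits of the statistic and of the bootstrap $p$-value. As Table~\ref{tab1} shows, the size is not monotone in $\alpha$.

\begin{table}[h]
\centering\small
\caption{Null behaviour for fixed lags, Rademacher weights and power tails of index $\alpha$.}\label{tab1}
\begin{tabular}{llll}
\toprule
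Index & Order of $V_{T,m}$ & Limit across lags & Wild bootstrap test\\
\midrule
$\alpha>1$ & $T^{-1}$ & independent, chi-squared type & exact size\\
$\alpha=1$ & $T^{-1}\log T$ & independent, normal & exact size\\
$1/2<\alpha<1$ & $T^{1/\alpha-2}(\log T)^{1/(2\alpha)}$ & independent, $2\alpha$-stable & conservative at small levels\\
$\alpha=1/2$ & $(\log T)^2$ & one positive constant & size one\\
$\alpha<1/2$ & $T^{2/\alpha-4}$ & one positive random variable & size one with enough lags\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec2} defines the statistic and the tail conditions. Section~\ref{sec3} gives the null limits, Section~\ref{sec4} treats the wild bootstrap, and Section~\ref{sec5} discusses what remains open. All proofs are in the supplementary material.

\section{AutoHSIC with the Brownian Distance Kernel}\label{sec2}

Throughout, $\{X_t\}$ is an i.i.d.\ sequence in a real separable Hilbert space $\cX$, and $X,X',Y,Y'$ are independent copies of $X_t$. We assume that $X$ is not almost surely constant. The symbols $\pto$ and $\dto$ denote convergence in probability and in distribution as $T\to\infty$. We fix a non-empty finite set $\cL$ of positive lags, with $L$ elements and largest element $M$.

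\subsection{The Statistic}

The Brownian distance kernel is $k(x,y)=\|x\|+\|y\|-\|x-y\|$. For a lag $m$, put $n=T-m$ and, for distinct $i,j\in\{m+1,\ldots,T\}$, let $k_{ij}=k(X_i,X_j)$ and $l_{ij}=k(X_{i-m},X_{j-m})$. Write $k_{i\cdot}=\sum_{j\ne i}k_{ij}$ and $k_{\cdot\cdot}=\sum_ik_{i\cdot}$. The $\mathcal U$-centred array \citep{SR14} is
\[
a_{ij}=k_{ij}-\frac{k_{i\cdot}+k_{j\cdot}}{n-2}+\frac{k_{\cdot\cdot}}{(n-1)(n-2)},
\]
and $b_{ij}$ is formed from $l_{ij}$ in the same way. The statistics are
\[
V_{T,m}=\frac1{n(n-3)}\sum_{i\ne j}a_{ij}b_{ij},\qquad P_T=\sum_{m\in\cL}V_{T,m}.
\]
The choice $\cL=\{m\}$ gives a single-lag test and $\cL=\{1,\ldots,M\}$ gives the portmanteau test. Since the row sums omit the diagonal, $V_{T,m}$ is exactly the fourth-order U-statistic of \citet{LXZ26} and \citet{JGS24}. The array $a_{ij}$ does not change when $f_i+f_j$ is added to $k_{ij}$, and
\begin{equation}\label{eq_id}
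\sum_{i\ne j}a_{ij}b_{ij}=\sum_{i\ne j}k_{ij}l_{ij}-\frac2{n-2}\sum_ik_{i\cdot}l_{i\cdot}+\frac{k_{\cdot\cdot}l_{\cdot\cdot}}{(n-1)(n-2)}.
\end{equation}

\subsection{Tail Conditions}

Both conditions below involve an index $\alpha>0$, which each result specifies.

\begin{assumption}\label{assW}
There is a constant $C_0$ such that $\Pr(\|X\|>r)\le C_0r^{-\alpha}$ for all $r>0$.
\end{assumption}

\begin{assumption}\label{assR}
There are $c>0$ and a random unit vector $\Theta$ such that, as $r\to\infty$, the measures $r^\alpha\Pr(\|X\|>r,\ X/\|X\|\in\cdot\,)$ converge weakly to $c\Pr(\Theta\in\cdot\,)$.
\end{assumption}

Assumption~\ref{assW} with $\alpha=1$ is weaker than $\E\|X\|<\infty$. Assumption~\ref{assR} implies Assumption~\ref{assW}. It holds for Pareto laws, for multivariate Student laws with $\alpha$ degrees of freedom, and for non-Gaussian $\alpha$-stable vectors. Under Assumption~\ref{assR}, let $\nu$ be the measure on $\cX\setminus\{0\}$ with $\nu(\|x\|>r,\ x/\|x\|\in\cdot\,)=cr^{-\alpha}\Pr(\Theta\in\cdot\,)$, and put
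\[
\kappa=(\nu\otimes\nu)\{(x,y):k(x,y)>1\}.
\]
Lemma~\ref{lem_kernel} shows that $0<\kappa<\infty$ and $\Pr\{k(X,X')>x\}\sim\kappa x^{-2\alpha}$. The kernel thus has twice the tail index of the data. It loses its variance at $\alpha=1$ and its mean at $\alpha=1/2$.

\section{Asymptotic Theory under the Null}\label{sec3}

Under Assumption~\ref{assW} with $\alpha>1/2$, define $\mu(x)=\E k(x,X)$, $\bar\mu=\E\mu(X)$ and
\[
d(x,y)=k(x,y)-\mu(x)-\mu(y)+\bar\mu,\qquad H=d(X,X')\,d(Y,Y').
\]
We begin with tails no heavier than those of the Cauchy law.

\begin{theorem}\label{thm_one}
Suppose that Assumption~\ref{assW} holds with $\alpha=1$.

\noindent$(a)$ If $\E\min(\|X\|,\|X'\|)^2<\infty$, then the variables $TV_{T,m}$, $m\in\cL$, converge jointly in distribution to independent copies of $\sum_{a,b}\lambda_a\lambda_b(G_{ab}^2-1)$. Here $\lambda_a$ are the eigenvalues of the kernel $d$ under the law of $X$, and $G_{ab}$ are i.i.d.\ standard normal.

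\noindent$(b)$ If $\E\min(\|X\|,\|X'\|)^2=\infty$, let $\sigma_T$ be the positive solution of $\sigma^2=\E\min(H^2,T^2\sigma^2)$, which exists for large $T$. Then $\sigma_T\to\infty$ and
\[
\frac{T}{\sqrt2\,\sigma_T}\,(V_{T,m})_{m\in\cL}\dto N(0,I_L).
\]

\noindent$(c)$ The conclusion of $(b)$ also holds when the law of $X$ depends on $T$, provided that $C_0$ does not and that
$\lim_{x\to\infty}\liminf_{T\to\infty}\E\min(\|X\|,\|X'\|,x)^2=\infty$.

\noindent$(d)$ For a fixed law satisfying Assumption~\ref{assR} with $\alpha=1$, case $(b)$ applies and $\sqrt2\,\sigma_T\sim2\kappa\log T$.
\end{theorem}

Part $(a)$ is the familiar limit, included so that all cases are covered. In part $(b)$ the kernel $d$ defines an operator that is bounded but not Hilbert--Schmidt. No single direction then carries a positive share of the variance, and the limit is normal. For the standard Cauchy law on the line, $\kappa=8/\pi^2$, so $\pi^2TV_{T,m}/(16\log T)\dto N(0,1)$.

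For heavier tails, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. When $p=2\alpha\in(1,2)$, put $x_j=\Gamma_j^{-1/p}$ and
\begin{equation}\label{eq_xi}
\xi=\lim_{\varepsilon\downarrow0}\Big\{\sum_jx_j\ind(x_j>\varepsilon)-\frac{p}{p-1}\,\varepsilon^{1-p}\Big\}.
\end{equation}
This is the mean-zero stable variable with L\'evy measure $px^{-p-1}\,\mathrm dx$ on $(0,\infty)$.

\begin{theorem}\label{thm_stable}
Suppose that Assumption~\ref{assR} holds with $1/2<\alpha<1$, and let $u_T=(\kappa^2T^2\log T)^{1/(2\alpha)}$. Then the variables $T^2V_{T,m}/(2u_T)$, $m\in\cL$, converge jointly in distribution to independent copies of $\xi$.
\end{theorem}

The limit is totally skewed even when $X$ is symmetric, because $k$ is non-negative.

For $\alpha<1/2$, let $J_a=(c/\Gamma_a)^{1/\alpha}\Theta_a$, where $\Theta_a$ are i.i.d.\ copies of $\Theta$ independent of $\{\Gamma_a\}$. Put $Q=\sum_{a\ne b}k(J_a,J_b)$.

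\begin{theorem}\label{thm_low}
Suppose that Assumption~\ref{assR} holds.

\noindent$(a)$ If $\alpha=1/2$, then $V_{T,m}/(\log T)^2\pto2\kappa^2$ for each $m\in\cL$.

\noindent$(b)$ If $\alpha<1/2$, then $0<Q<\infty$ almost surely and $T^{4-2/\alpha}(V_{T,m})_{m\in\cL}\dto(Q^2,\ldots,Q^2)$.
\end{theorem}

Hence, under Assumption~\ref{assR}, the sample AutoHSIC of an i.i.d.\ sequence tends to zero if $\alpha>1/2$ and to infinity otherwise. In part $(b)$ the last term of \eqref{eq_id} dominates. To first order, the statistic then does not depend on the time order of the observations.

\section{Wild Bootstrap}\label{sec4}

Let $w_{t,m}$ be i.i.d.\ Rademacher weights, independent of the data, as in the simulations of \citet{LXZ26}. Define
\[
V_{T,m}^*=\frac1{n(n-3)}\sum_{i\ne j}w_{i,m}w_{j,m}a_{ij}b_{ij},\qquad
P_T^*=\sum_{m\in\cL}V_{T,m}^*,\qquad \pi_T={\Pr}^*(P_T^*\ge P_T),
\]
where $\Pr^*$ is probability given the data. Thus $\pi_T$ is the bootstrap $p$-value without Monte Carlo error. The test at level $\gamma\in(0,1)$ rejects when $\pi_T\le\gamma$.

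\subsection{Validity and Its Limit}

\begin{theorem}\label{thm_valid}
Suppose that Assumption~\ref{assW} holds with $\alpha=1$. Then
\[
\sup_x|{\Pr}^*(P_T^*\le x)-\Pr(P_T\le x)|\pto0,
\]
and $\Pr(\pi_T\le\gamma)\to\gamma$ for every $\gamma\in(0,1)$. The same holds in the setting of Theorem~\ref{thm_one}$(c)$.
\end{theorem}

The user need not know which case of Theorem~\ref{thm_one} applies, nor the value of $\sigma_T$. The statement for varying laws covers the Cauchy design at all dimensions simultaneously.

\begin{corollary}\label{cor_cauchy}
Let $X$ have the multivariate Cauchy law $t_1(\Sigma)$. For every $\gamma\in(0,1)$, $\sup|\Pr(\pi_T\le\gamma)-\gamma|\to0$, where the supremum is over all dimensions and all scale matrices $\Sigma\ne0$.
\end{corollary}

The overrejection described in Section~\ref{sec1} is therefore a finite-sample effect. The Cauchy tail does, however, lie exactly on the boundary.

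\begin{theorem}\label{thm_sharp}
Let $\omega:(0,\infty)\to[1,\infty)$ satisfy $\omega(r)\to\infty$ as $r\to\infty$. There is a law on $[0,\infty)$, not depending on $T$, such that $\Pr(X>r)\le\omega(r)/r$ for all $r>0$ and
\[
\limsup_{T\to\infty}\Pr(\pi_T\le\gamma)=1\qquad\text{for every }\gamma\in(0,1).
\]
\end{theorem}

The construction shows how overrejection arises. Suppose that large values occur many times in the sample, but too rarely for two of them to fall $m$ steps apart. The observed number of such coincidences, zero, is then below its expectation. The statistic squares this deficit. The deficit is spread over many small terms, so the random signs average it away.

\subsection{The Bootstrap beyond the Boundary}

With $x_j$ and $\xi$ as in \eqref{eq_xi}, let $\xi^*=\sum_jw_jx_j$, where $w_j$ are i.i.d.\ Rademacher variables independent of $\{x_j\}$.

\begin{theorem}\label{thm_bstable}
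Suppose that Assumption~\ref{assR} holds with $1/2<\alpha<1$. Then $\pi_T\dto\pi_\alpha:=\Pr(\xi^*\ge\xi\mid\{x_j\})$, and the following statements hold.

\noindent$(a)$ $\E\pi_\alpha=1/(2\alpha)$.

\noindent$(b)$ $\Pr(\pi_\alpha\le\gamma)\le\{1-1/(2\alpha)\}^2/(1-2\gamma)$ for $0<\gamma<1/2$.

\noindent$(c)$ There are $\delta>0$ and $C$, depending only on $\alpha$, such that $\Pr(\pi_\alpha\le\gamma)\le C\gamma^{1+\delta}$ for all $\gamma\in(0,1)$.
\end{theorem}

The law of $\pi_\alpha$ depends neither on $c$ and $\Theta$ nor on the lags. By $(a)$ it is never uniform. Since $\limsup_T\Pr(\pi_T\le\gamma)\le\Pr(\pi_\alpha\le\gamma)$, part $(c)$ shows that the test is strictly conservative at all sufficiently small levels. By $(b)$, at any level below $1/2$ its asymptotic size tends to zero as $\alpha\downarrow1/2$.

This behaviour is reversed at $\alpha=1/2$. To describe the case $\alpha<1/2$, let $q_{ab}=k(J_a,J_b)/Q$ for $a\ne b$, let $q_a=\sum_{b\ne a}q_{ab}$, and put
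\[
W=\sum_{a\ne b}q_{ab}(w_aw_b+w_a'w_b')+2\Big(\sum_aq_aw_a\Big)\Big(\sum_aq_aw_a'\Big),
\]
where $w_a,w_a'$ are i.i.d.\ Rademacher variables independent of $J=\{J_a\}$. Let $W_1,\ldots,W_L$ be copies of $W$ with the same $J$ and independent signs.

\begin{theorem}\label{thm_blow}
Suppose that Assumption~\ref{assR} holds.

\noindent$(a)$ If $\alpha=1/2$, then $\pi_T=O_p\{(\log T)^{-2}\}$. Hence $\Pr(\pi_T\le\gamma)\to1$ for every $\gamma\in(0,1)$.

\noindent$(b)$ If $\alpha<1/2$, then $\pi_T\dto\pi_{\alpha,L}:=\Pr(W_1+\cdots+W_L\ge L\mid J)$, and $\pi_{\alpha,L}\le0.87^L$ almost surely. Moreover, $\E\pi_{\alpha,L}\to0$ as $\alpha\uparrow1/2$, uniformly in $L$, $c$ and the law of $\Theta$.
\end{theorem}

Since $0.87^{22}<0.05$, the $5\%$ portmanteau test with at least $22$ lags has asymptotic size one for every $\alpha\le1/2$. Adding lags does harm because the statistics at different lags are asymptotically equal, whereas the bootstrap gives them independent weights.

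\section{Conclusion}\label{sec5}

For the Brownian distance kernel, the wild bootstrap AutoHSIC test keeps its asymptotic level under tails of order $1/r$, and under no tail bound of larger order. Beyond that boundary it can err in either direction. These failures concern the calibration: a permutation test has the correct level under the i.i.d.\ null for any tails. They also leave untouched the theory of \citet{LXZ26} for bounded kernels.

Three questions are left open. First, Theorem~\ref{thm_valid} has no rate, so it does not say how large a Cauchy sample must be. Second, for $1/2<\alpha<1$ we have not shown that the test is conservative at every level. Third, we have treated only the i.i.d.\ null with fixed lags and Rademacher weights. Power, and tests based on residuals, need a separate analysis.

\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Notation and Preliminary Lemmas}

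Orders in probability refer to the data and the weights jointly. The constant $C$ may change from line to line. We write $A_T\prec B_T$ if $A_T=O_p(T^\varepsilon B_T)$ for every $\varepsilon>0$.

Put $\rho(x)=1+\|x\|$ and $R(z)=\rho(x)\rho(y)$ for $z=(x,y)$. Let $Z=(X,Y)$, $Z'=(X',Y')$, $\rho=\rho(X)$, $\rho'=\rho(X')$ and $R=R(Z)$. At lag $m$, which is usually suppressed, let $Z_i=(X_i,X_{i-m})$, $\rho_i=\rho(X_i)$, $\rho_i'=\rho(X_{i-m})$ and $R_i=\rho_i\rho_i'$. The set of separated pairs is
\[
\cE_m=\{(i,j):m<i<j\le T,\ j-i>8M\}.
\]
We call $e=(i,j,m)$, with $(i,j)\in\cE_m$, an edge with endpoints $i$ and $j$. It involves the four distinct indices $i-m,i,j-m,j$, and different edges have different index sets. A function of $(Z,Z')$ is \emph{canonical} if integrating out any one of $X,Y,X',Y'$ gives zero. Square-integrable canonical functions on different edges are orthogonal.

We use two standard facts about non-negative random variables.

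\smallskip\noindent(T1) Let $U,V$ be independent with $\Pr(U>x)=O(x^{-\beta})$. Then $\Pr(UV>x)$ is $O(x^{-\beta})$ if $\E V^\beta<\infty$, and $O(x^{-\beta}\log x)$ if $\Pr(V>x)=O(x^{-\beta})$. If both tails are asymptotic to $\kappa x^{-\beta}$, then $\Pr(UV>x)\sim\beta\kappa^2x^{-\beta}\log x$. These follow by conditioning on $V$.

\smallskip\noindent(T2) Let $S$ be a sum of $N$ arbitrarily dependent copies of $U$. If $\Pr(U>x)=O(x^{-\beta}\log^jx)$ with $\beta<1$ and $j\in\{0,1\}$, then $S=O_p\{(N\log^jN)^{1/\beta}\}$. If $\Pr(U>x)=O(1/x)$, then $S=O_p(N\log N)$. If $\E U^s\le C$ with $s\le1$, then $S=O_p(N^{1/s})$. The first two follow from truncation and Markov's inequality, and the third from subadditivity of $x^s$.

\begin{lemma}\label{lem_kernel}
$(a)$ We have $0\le k(x,y)\le2\min(\|x\|,\|y\|)$. Among any three vectors, some pair satisfies $k(x,y)\ge\min(\|x\|,\|y\|)/4$.

\noindent$(b)$ For $r>0$, $\Pr\{k(X,X')>r/4\}\ge\Pr(\|X\|>r)^2/3$.

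\noindent$(c)$ Under Assumption~\ref{assR}, $\Pr\{k(X,X')>x\}\sim\kappa x^{-2\alpha}$ and $0<\kappa<\infty$.
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. Three unit vectors cannot have all inner products below $-1/2$, since their sum has non-negative squared norm. For non-zero $x,y$ with $\langle x,y\rangle\ge-\|x\|\|y\|/2$,
\[
k(x,y)=\frac{2\|x\|\|y\|+2\langle x,y\rangle}{\|x\|+\|y\|+\|x-y\|}\ge\frac{\|x\|\|y\|}{2(\|x\|+\|y\|)}\ge\frac{\min(\|x\|,\|y\|)}4.
\]
This proves $(a)$. For $(b)$, apply $(a)$ to three independent copies of $X$ conditioned on $\|X\|>r$.

For $(c)$, the event $k(X,X')>x$ forces both norms above $x/2$. The measures $x^\alpha\Pr(X/x\in\cdot\,)$, restricted to norms above $1/2$, converge weakly to the corresponding finite restriction of $\nu$. The kernel is continuous and homogeneous, and homogeneity gives $(\nu\otimes\nu)\{k=1\}=0$. This proves the asymptotic formula, and $\kappa>0$ follows from $(b)$.
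\end{proof}

\begin{lemma}\label{lem_var}
Let $F(z,z')$ be symmetric and square-integrable, and put $F_1(z)=\E F(z,Z')$. Then
\[
\Var\sum_{(i,j)\in\cE_m}F(Z_i,Z_j)\le C\{T^2\,\E F(Z,Z')^2+T^3\,\E F_1(Z)^2\}.
\]
\end{lemma}

\begin{proof}
Consider two edges. If no endpoint of one is within $M$ of an endpoint of the other, the terms are independent. In $O(T^3)$ cases there is exactly one such close pair, say $i$ and $i'$. Integrating out the other two endpoints, the covariance equals that of $F_1(Z_i)$ and $F_1(Z_{i'})$. The remaining cases number $O(T^2)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

Suppose now that Assumption~\ref{assW} holds with $1/2<\alpha\le1$. Integrating the bound in Lemma~\ref{lem_kernel}$(a)$ gives
\begin{equation}\label{eq_mu}
\mu(x)+\E|d(x,X)|\le
\begin{cases}C\rho(x)^{1-\alpha},&\alpha<1,\\ C\{1+\log\rho(x)\},&\alpha=1.\end{cases}
\end{equation}
Since $\alpha>1/2$, the variable $\mu(X)$ has a finite moment of some order above $2\alpha$. Hence $D=d(X,X')$ satisfies $\Pr(|D|>x)\le Cx^{-2\alpha}$. For $\alpha=1$ the same integration gives
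\begin{equation}\label{eq_dq}
\E|d(x,X)|^q\le C\rho(x)^{q-1}\quad(q=5/4,\,2),\qquad \E\{|d(x,X)|\rho(X)^{1/2}\}\le C\rho(x)^{1/2}.
\end{equation}
These constants depend only on $\alpha$ and $C_0$. Put $\cK(z,z')=d(x,x')d(y,y')$, so that $H=\cK(Z,Z')$ is canonical, and define
\[
U_m=\sum_{(i,j)\in\cE_m}\cK(Z_i,Z_j),\qquad U_m^*=\sum_{(i,j)\in\cE_m}w_{i,m}w_{j,m}\cK(Z_i,Z_j).
\]

\begin{lemma}\label{lem_red}
Suppose that Assumption~\ref{assW} holds with $1/2<\alpha\le1$. The law may depend on $T$ if $\alpha$ and $C_0$ do not. Then
\[
n(n-3)V_{T,m}=2U_m+o_p(T^{1/\alpha}),\qquad n(n-3)V^*_{T,m}=2U^*_m+o_p(T^{1/\alpha}).
\]
\end{lemma}

\begin{proof}
Let $\eta=T^{1/(2\alpha)}$, so that $\eta/T$ is a negative power of $T$. In the reproducing kernel Hilbert space of $k$, put $\varphi(x)=k(x,\cdot)-\E k(X,\cdot)$. Then $d(x,y)=\langle\varphi(x),\varphi(y)\rangle$ and $\|\varphi(x)\|^2\le C\rho(x)$. Write $\varphi_i=\varphi(X_i)$, $\varphi_i'=\varphi(X_{i-m})$ and
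\[
\Phi=\sum_i\varphi_i,\qquad\Phi'=\sum_i\varphi_i',\qquad\Psi=\sum_i\varphi_i\otimes\varphi_i'.
\]
Splitting the indices by the parity of $\lfloor i/m\rfloor$ divides each sum into two sums of i.i.d.\ centred terms. These terms have bounded moments of every order $q<2\alpha$. For independent centred elements $\zeta_i$ of a Hilbert space and $1\le q\le2$, we have $\E\|\sum\zeta_i\|^q\le C\sum\E\|\zeta_i\|^q$. Therefore $\|\Phi\|,\|\Phi'\|,\|\Psi\|\prec\eta$. By (T2), $\sum_iR_i\prec\eta^2$, and so $\max_i\|\varphi_i\|\prec\eta$.

We may form $a_{ij}$ and $b_{ij}$ from $d_{ij}=\langle\varphi_i,\varphi_j\rangle$ and $d'_{ij}=\langle\varphi'_i,\varphi'_j\rangle$ in place of $k_{ij}$ and $l_{ij}$. Since $d_{i\cdot}=\langle\varphi_i,\Phi-\varphi_i\rangle$, we have $\max_i|d_{i\cdot}|/\rho_i^{1/2}\prec\eta$ and $d_{\cdot\cdot}\prec\eta^2$. Also
\[
\sum_id_{i\cdot}d'_{i\cdot}=\langle\Psi,\Phi\otimes\Phi'\rangle-\sum_i\|\varphi_i\|^2\langle\varphi_i',\Phi'\rangle-\sum_i\|\varphi_i'\|^2\langle\varphi_i,\Phi\rangle+\sum_i\|\varphi_i\|^2\|\varphi_i'\|^2\prec\eta^3.
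\]
By \eqref{eq_id}, $\sum_{i\ne j}(a_{ij}b_{ij}-d_{ij}d'_{ij})\prec\eta^3/T$, which is $o_p(\eta^2)$.

Uniformly in $i\ne j$, we also have $|d_{ij}|\le C(\rho_i\rho_j)^{1/2}$ and $|a_{ij}-d_{ij}|\prec(\eta/T)(\rho_i\rho_j)^{1/2}$, and likewise for the lagged arrays. The conditional variance of the weighted difference is thus
\[
2\sum_{i\ne j}(a_{ij}b_{ij}-d_{ij}d'_{ij})^2\prec(\eta/T)^2\Big(\sum_iR_i\Big)^2\prec(\eta/T)^2\eta^4,
\]
and its conditional mean is zero. So the weighted difference is also $o_p(\eta^2)$.

It remains to discard the pairs with $j-i=h$, for each $1\le h\le8M$. The $s$-th absolute moment of $\cK(Z_i,Z_{i+h})$ is $(\E|D|^s)^2$ if $h\ne m$, and $\E\{\E(|D|^s\mid X)^2\}$ if $h=m$. For $\alpha<1$, choose $s$ with $\alpha<s<\min\{1,\alpha/(2-2\alpha)\}$. Both moments are bounded by \eqref{eq_mu} and Jensen's inequality, so the absolute sum is $O_p(T^{1/s})=o_p(\eta^2)$. For $\alpha=1$, both moments are bounded for $s=5/4$ by \eqref{eq_dq}. With or without weights, the terms are martingale differences in $i$, because the latest variable $X_{i+h}$ occurs only once. The inequality of \citet{vBE65} shows that the sum is $O_p(T^{4/5})$.
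\end{proof}

\subsection{Proof of Theorems~\ref{thm_one} and~\ref{thm_valid}}

Let $w^{(0)}_{t,m}=1$, and let $w^{(1)},w^{(2)}$ be independent Rademacher arrays. Denote the corresponding weighted sums by $U_m^{(r)}$, $r=0,1,2$. We show that these $3L$ variables, suitably normalised, converge jointly to independent copies of a continuous law. By Lemma~\ref{lem_red}, the same then holds for the statistics.

This suffices for Theorem~\ref{thm_valid}, by the argument of \citet{Hoeffding52}. Indeed, let $G$ be the limiting distribution function of the normalised $P_T$. The bootstrap distribution function at $x$ has mean tending to $G(x)$ and second moment tending to $G(x)^2$. It therefore converges to $G$ in probability, uniformly because $G$ is continuous. Hence $\pi_T$ is asymptotically uniform.

\begin{proof}[\bf Case $(a)$]
Here $\E D^2<\infty$, so $d=\sum_a\lambda_af_a\otimes f_a$ in $L^2$, with $f_a$ orthonormal and centred. Some $\lambda_a$ is non-zero. Otherwise the continuous function $d$ would vanish on pairs of support points of $X$, contradicting $d(x,x)+d(y,y)-2d(x,y)=2\|x-y\|$. The stated limit is therefore continuous.

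Let $d_K$ consist of the first $K$ terms. By orthogonality, replacing $d$ by $d_K$ changes $U_m^{(r)}/T$ by at most $\|d\otimes d-d_K\otimes d_K\|_2$ in $L^2$, and this tends to zero as $K\to\infty$. For $d_K$, the ergodic theorem applied to the terms with $|i-j|\le8M$ gives
\[
\frac{2U_m^{(r)}}T=\sum_{a,b\le K}\lambda_a\lambda_b\Big[\Big\{T^{-1/2}\sum_tw^{(r)}_{t,m}f_a(X_t)f_b(X_{t-m})\Big\}^2-1\Big]+o_p(1).
\]
The inner summands, indexed by $(a,b,m,r)$, form a stationary ergodic sequence of martingale difference vectors with identity covariance. Apply the martingale central limit theorem and let $K\to\infty$.
\end{proof}

\begin{proof}[\bf Cases $(b)$ and $(c)$]
It suffices to treat $(c)$. The proof has four steps.

\emph{Step 1: the scale.} Let $\ell_D(x)=\E\min(D^2,x^2)$ and $\ell_H(x)=\E\min(H^2,x^2)$. From $\Pr(|D|>x)\le Cx^{-2}$ we obtain, by integration and by conditioning respectively,
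\begin{equation}\label{eq_ell}
\ell_D(y)\le\ell_D(x)+C\log(y/x)\quad(y\ge x),\qquad\Pr(|H|>x)\le C\ell_D(x)/x^2.
\end{equation}
Lemma~\ref{lem_kernel}$(b)$ and the bound $k(X,X')\le|D|+\mu(X)+\mu(X')$ give
$\E\min(\rho,\rho',x)^2\le C\{1+\ell_D(x)\}$.
In particular, $\lim_x\liminf_T\ell_D(x)=\infty$.

Let $S(r)=\Pr(\rho>r)$ and $x\ge1$. If $\rho\le x<\rho\rho'$, then every $r\in(\rho/2,\rho)$ satisfies $\rho>r$ and $\rho'>x/(2r)$. Since $R$ has the law of $\rho\rho'$, it follows that
\begin{equation}\label{eq_R}
\Pr(R>x)\le S(x)+C\int_{1/2}^xS(r)S\Big(\frac x{2r}\Big)\frac{\mathrm dr}r
\le\frac Cx+\frac Cx\int_{1/2}^xrS(r)^2\,\mathrm dr\le\frac{C\{1+\ell_D(x)\}}x.
\end{equation}
The middle step is the Cauchy--Schwarz inequality for the measure $\mathrm dr/r$.

Independence of the two factors of $H$ gives $\ell_H(x)\ge\ell_D(K)\ell_D(x/K)$. The function $\ell_H(s)/s^2$ is continuous and decreases to zero, strictly once it is below its supremum. Hence, for large $T$, the equation $s^2=T^2\ell_H(s)$ has a unique positive solution $s=T\sigma_T$, and $s\to\infty$. Write $\sigma=\sigma_T$ and $\ell=\ell_D(s)$, so that $\ell\to\infty$. For every fixed $K\ge1$, we have $\sigma^2\ge\ell_D(K)(\ell-C\log K)$. Thus
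\[
\delta:=(\ell/\sigma^2)^{1/4}\to0,\qquad\sigma\to\infty,\qquad\tau:=\delta s\to\infty.
\]

\emph{Step 2: truncation.} Let $F=H\ind(|H|\le\tau)$. By \eqref{eq_ell},
\[
0\le\sigma^2-\E F^2\le C\ell\{1+\log(1/\delta)\}=o(\sigma^2),\qquad\E|H-F|\le C\ell/\tau=C\delta^3s/T^2.
\]
Let $\E_v$ integrate out the variable $v\in\{X,Y,X',Y'\}$, and put $\widetilde F=\prod_v(I-\E_v)F$. This function is canonical, and $\E|H-\widetilde F|\le16\,\E|H-F|$ because $H$ is canonical. So replacing $\cK$ by $\widetilde F$ changes each $U_m^{(r)}$ by $o_p(s)$. By \eqref{eq_mu},
\[
|\E_{X'}F|\le C(1+\log\rho)\min\{\tau,|d(Y,Y')|\}.
\]
By symmetry, $\E(\E_vF)^2\le C\ell$ for each $v$. Therefore $\E\widetilde F^2\sim\sigma^2$.

\emph{Step 3: three bounds.} We claim that
\begin{equation}\label{eq_three}
\E\widetilde F^4\le C\tau^2\sigma^2,\qquad\E\{\E(\widetilde F^2\mid Z)^2\}\le C\tau\ell,\qquad\|\widetilde F\|_{\mathrm{op}}\le C,
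\end{equation}
where the last norm is that of the integral operator on $L^2$ of the law of $Z$. The first bound follows from $|\widetilde F|\le16\tau$. For the second, \eqref{eq_dq} gives $\E(F^2\mid Z)\le C\min(R,\tau^{3/4}R^{1/4})$. By \eqref{eq_ell} and \eqref{eq_R},
\[
\E\{R^2\ind(R\le\tau)\}+\tau^{3/2}\E\{R^{1/2}\ind(R>\tau)\}\le C\tau\ell.
\]
This proves the bound for $F$. It passes to $\widetilde F$ because each $\E_v$ is a contraction for the mixed norm $[\E\{\E(F^2\mid Z)^2\}]^{1/4}$.

For the third bound, the last inequality in \eqref{eq_dq} and the Schur test show that the kernel $|d|$ has operator norm at most $C$. The same follows for $|\cK|=|d|\otimes|d|$, and hence for $F$. The operator of $\widetilde F$ is that of $F$ multiplied on both sides by an orthogonal projection.

\emph{Step 4: asymptotic normality.} We use the theorem of \citet{deJong90}. A sum of canonical functions of a fixed number of independent variables, scaled to have variance one, is asymptotically standard normal if its fourth moment tends to $3$ and the largest total variance of the terms involving any one variable tends to zero.

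Fix real numbers $\beta_{m,r}$, not all zero, and condition on the weights. Consider $N=\sum_ec_e\widetilde F_e$, where $c_e=\sum_r\beta_{m,r}w^{(r)}_{i,m}w^{(r)}_{j,m}$ and $\widetilde F_e=\widetilde F(Z_i,Z_j)$ for $e=(i,j,m)$. The $c_e$ are bounded. By the strong law for the weights, almost surely $\Var N\sim s^2\sum\beta_{m,r}^2/2$. The terms involving a given $X_t$ have total variance $O(T\sigma^2)=o(s^2)$. It remains to show that the fourth cumulant of $N$ is $o(s^4)$.

Given four edges, link two of their eight endpoints if they differ by at most $M$, and form the connected classes. Different classes involve disjoint sets of observations. Each class has diameter at most $7M$, so the four edges form a loopless multigraph on the classes. The joint cumulant vanishes if this graph is disconnected. It also vanishes if some vertex has degree one, since $\widetilde F$ is canonical. There are $O(T^v)$ quadruples with $v$ vertices, and three cases remain.

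If $v=2$, the cumulant is at most $C\E\widetilde F^4$ in modulus. If $v=3$, the edge multiplicities are $(2,2,0)$ or $(2,1,1)$. In both cases the edges split into two paths on three vertices, and the Cauchy--Schwarz inequality gives the bound $C\E\{\E(\widetilde F^2\mid Z)^2\}$. If $v=4$, the graph is a cycle, and the cumulant is the trace of a product of four integral operators between the $L^2$ spaces of the classes. Each has operator norm at most $C$ and Hilbert--Schmidt norm at most $\sigma$, so the trace is $O(\sigma^2)$.

By \eqref{eq_three}, the fourth cumulant of $N$ is $O(T^2\tau^2\sigma^2+T^3\tau\ell+T^4\sigma^2)=o(T^4\sigma^4)$. By the Cram\'er--Wold device, the variables $U_m^{(r)}/s$ converge to independent $N(0,1/2)$ variables. Lemma~\ref{lem_red} completes the proof.
\end{proof}

\begin{proof}[\bf Part $(d)$]
The tail of $\min(\|X\|,\|X'\|)$ is asymptotic to $c^2r^{-2}$, so case $(b)$ applies. By Lemma~\ref{lem_kernel}$(c)$ and \eqref{eq_mu}, $\Pr(|D|>x)\sim\kappa x^{-2}$. By (T1), $\Pr(|H|>x)\sim2\kappa^2x^{-2}\log x$, so $\ell_H(x)\sim2\kappa^2(\log x)^2$. Hence $\sigma_T^2\sim2\kappa^2(\log T)^2$.
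\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor_cauchy}]
Embed all Euclidean spaces in one Hilbert space. Since $\pi_T$ is scale invariant, we may take $\operatorname{tr}\Sigma=1$. Then $X=G/|N|$, with $G\sim N(0,\Sigma)$ and $N\sim N(0,1)$ independent. We have $\Pr(\|X\|>r)\le\E\|G\|/r\le1/r$. Since $\E\|G\|^4\le3$, the Paley--Zygmund inequality gives $\Pr(\|G\|>1/2)\ge3/16$. So $r\Pr(\|X\|>r)$ is bounded below by a positive absolute constant for $r\ge1$. Every sequence of scale matrices $\Sigma_T$ thus satisfies the conditions of Theorem~\ref{thm_one}$(c)$, and Theorem~\ref{thm_valid} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sharp}}

We first show that one distant atom can defeat the test at one sample size.

\begin{lemma}\label{lem_atom}
Let $P$ be a law on $[0,B]$, where $B\ge1$. Let $\varepsilon\in(0,1)$ and $\lambda=\varepsilon/(3L)$. There is $A\ge B$ such that, for all sufficiently small $q>0$, the law $(1-q)P+q\delta_{A/q}$ satisfies $\Pr(\pi_T>\varepsilon)\le\varepsilon$ at $T=\lceil\lambda/q^2\rceil$.
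\end{lemma}

\begin{proof}
Fix $A\ge B$ and let $q\to0$. Assumption~\ref{assW} holds with $\alpha=1$ and $C_0=A$, so Lemma~\ref{lem_red} applies. Let $r=A/q$ and $I(x)=\ind(x=r)$. On the support of $X$,
\[
k(x,y)=2\min(x,y,B)+2(r-B)I(x)I(y).
\]
After centring, the first part is bounded by $4B$ and the second has $L^2$ norm at most $2A$. Therefore
\[
\cK(z,z')=4(r-B)^2\zeta(z)\zeta(z')+\cK_0(z,z'),\qquad\zeta(z)=\{I(x)-q\}\{I(y)-q\},
\]
where $\cK_0$ is canonical with $L^2$ norm at most $32AB$. By orthogonality, $\cK_0$ contributes a term of $L^2$ norm at most $64AB$ to each of $2U_m/T$ and $2U_m^*/T$.

Let $\Omega$ be the event that no two observations equal to $r$ are at a distance in $\cL$. Then $\Pr(\Omega^c)\le LTq^2\to\varepsilon/3$. On $\Omega$, we have $\zeta(Z_i)=q^2-q\{I(X_i)+I(X_{i-m})\}$. Since $Tq\to\infty$, the number of observations equal to $r$ is $Tq\{1+o_p(1)\}$. Hence, on $\Omega$,
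\[
\sum_i\zeta(Z_i)=-\lambda+o_p(1),\qquad\sum_i\zeta(Z_i)^2=o_p(1).
\]
It follows that $2\sum_{\cE_m}\zeta(Z_i)\zeta(Z_j)=\lambda^2+o_p(1)$ on $\Omega$, while the weighted sum is $o_p(1)$. Also $4(r-B)^2/T\to4A^2/\lambda$.

Thus, on $\Omega$, the variable $T(P_T-P_T^*)$ equals $4LA^2\lambda+o_p(1)$ plus a term of $L^2$ norm at most $128LAB$. By Chebyshev's inequality,
\[
\limsup_{q\to0}\Pr(P_T^*\ge P_T,\ \Omega)\le\{64B/(A\lambda)\}^2.
\]
Choose $A$ so that this is at most $\varepsilon^2/2$. Markov's inequality gives $\limsup_{q\to0}\Pr(\pi_T>\varepsilon)\le\varepsilon/3+\varepsilon/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_sharp}]
Start with $P^{(0)}=\delta_0$, $r_0=0$ and $q_0=T_0=1$. Apply Lemma~\ref{lem_atom} to $P^{(j-1)}$ with $\varepsilon=1/(j+1)$, obtaining $A_j$. Put
\[
P^{(j)}=(1-q_j)P^{(j-1)}+q_j\delta_{r_j},\qquad r_j=A_j/q_j,
\]
and let $T_j$ be the corresponding sample size. Take $q_j$ so small that the lemma applies and
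\[
q_j\le q_{j-1}/2,\qquad q_jT_{j-1}\le1/j,\qquad r_j>r_{j-1}+1,\qquad T_j>T_{j-1},\qquad\inf_{r\ge1/(2q_j)}\omega(r)\ge2A_j.
\]
The laws $P^{(j)}$ converge in total variation to a law $P$, whose distance from $P^{(j)}$ is at most $2q_{j+1}$. The laws of the samples of size $T_j$ are then at distance at most $2/(j+1)$. Hence $\pi_{T_j}\to0$ in probability under $P$.

For $r_{j-1}\le r<r_j$, we have $r\Pr(X>r)\le2q_jr$ under $P$. This is at most $1\le\omega(r)$ if $r<1/(2q_j)$, and at most $2A_j\le\omega(r)$ otherwise.
\end{proof}

\subsection{Proof of Theorems~\ref{thm_stable} and~\ref{thm_bstable}}

In this and the next subsection we use the following observation. If $P_T^{*1},\ldots,P_T^{*B}$ are computed from independent sets of weights, then
\begin{equation}\label{eq_mom}
\E\pi_T^B=\Pr(P_T^{*1}\ge P_T,\ldots,P_T^{*B}\ge P_T).
\end{equation}
So joint convergence of the statistic and any fixed number of replicates, without ties to the statistic in the limit, gives convergence of all moments of $\pi_T$. Since $\pi_T$ is bounded, it then converges in distribution.

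\begin{proof}[\bf Joint convergence]
Write $u=u_T$ and $p=2\alpha$. The negative part $D^-$ is at most $\mu(X)+\mu(X')$, which has a moment of order above $p$. Hence $\Pr(D>x)\sim\kappa x^{-p}$ by Lemma~\ref{lem_kernel}$(c)$. By (T1), $\Pr(H>x)\sim p\kappa^2x^{-p}\log x$ and $\Pr(H<-x)=O(x^{-p})$. Since $|\cE_m|\sim T^2/2$ and $\log u\sim(2/p)\log T$, for each $x>0$,
\begin{equation}\label{eq_int}
|\cE_m|\Pr(H>xu)\to x^{-p},\qquad|\cE_m|\Pr(H<-xu)\to0.
\end{equation}

\emph{Step 1: truncation.} Choose $\beta>0$ with $(1+\beta)(1-\alpha)<1/2$, and let $r=\{T(\log T)^{1+\beta}\}^{1/\alpha}$. Then $r^{1-\alpha}=o(u/T)$ and $r^{-\alpha}\log r=o(1/T)$. Put
\[
\cK^\circ(z,z')=\cK(z,z')\ind\{R(z)\le r,\ R(z')\le r\},\qquad H^\circ=\cK^\circ(Z,Z').
\]
By \eqref{eq_mu}, $\E|\cK(z,Z')|\le CR(z)^{1-\alpha}$. By (T1), $\Pr(R>x)=O(x^{-\alpha}\log x)$. Therefore
\begin{equation}\label{eq_circ}
\sup_z\E|\cK^\circ(z,Z')|=o(u/T),\qquad\E|H-H^\circ|\le Cr^{1-2\alpha}\log r=o(u/T^2).
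\end{equation}
We may thus replace $\cK$ by $\cK^\circ$ in $U_m$ and $U_m^*$ at a cost of $o_p(u)$, and \eqref{eq_int} holds for $H^\circ$ too. Let $H_e$ and $H_e^\circ$ be the values of the two kernels on the edge $e$.

\emph{Step 2: large terms.} Call two edges neighbours if an endpoint of one is within $M$ of an endpoint of the other. We claim that, for each $\varepsilon>0$,
\begin{equation}\label{eq_b2}
\sum_{e\ne e'\text{ neighbours}}\Pr(|H_e^\circ|>\varepsilon u,\ |H_{e'}^\circ|>\varepsilon u)\to0.
\end{equation}
There are $O(T^3)$ pairs of neighbours in which $e'$ has an endpoint farther than $M$ from both endpoints of $e$. Integrating over that endpoint and using \eqref{eq_circ}, each probability is $O(T^{-2})\,o(T^{-1})$.

There are $O(T^2)$ other pairs. In each of them, $e'$ involves some $X_t$ that $e$ does not. Fix $K>\bar\mu$. If both factors of $H_{e'}$ exceed $K$, then $2\|X_t\|>K-\bar\mu$, because $d\le k+\bar\mu$. Otherwise one factor has modulus at most $K$ plus its negative part. So each probability is at most
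\[
\Pr(|H|>\varepsilon u)\Pr(2\|X\|>K-\bar\mu)+2\Pr\{(K+D^-)|d(Y,Y')|>\varepsilon u\}.
\]
By (T1), the last term is $O(u^{-p})=o(T^{-2})$. Letting $T\to\infty$ and then $K\to\infty$ proves \eqref{eq_b2}.

Each edge has $O(T)$ neighbours and is independent of the family of all its non-neighbours. Consider the number of points $(m,H_e^\circ/u)$ in a set bounded away from $\cL\times\{0\}$. By Theorem~1 of \citet{AGG89}, its total variation distance from the Poisson law with the same mean is at most a constant times the sum in \eqref{eq_b2}, plus $O(T^3T^{-4})$. By \eqref{eq_int} and Kallenberg's criterion \citep[Proposition~3.22]{Resnick87}, the point processes $\{H_e^\circ/u\}$ at the $L$ lags converge to independent copies of $\{x_j\}$.

By \eqref{eq_b2}, with probability tending to one no two edges with $|H_e^\circ|>\varepsilon u$ share an endpoint. On this event their signs $w_{i,m}w_{j,m}$ are i.i.d.\ Rademacher given the data.

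\emph{Step 3: small terms.} Let $F=\cK^\circ\ind(|\cK^\circ|\le\varepsilon u)$ and $F_1(z)=\E F(z,Z')$. Karamata's theorem, \eqref{eq_circ} and $\E H=0$ give
\[
\limsup_T\frac{T^2\E F^2}{u^2}\le C\varepsilon^{2-p},\qquad
\frac{|\cE_m|\E F}u\to-\frac p{p-1}\varepsilon^{1-p},\qquad\E|H-F|=O(u/T^2).
\]
Since $\E\cK(z,Z')=0$, we have $\E|F_1|\le\E|H-F|$. Also $\sup|F_1|=o(u/T)$ by \eqref{eq_circ}. Hence $T^3\E F_1^2=o(u^2)$. By Lemma~\ref{lem_var}, the variance of $u^{-1}\sum_{\cE_m}F(Z_i,Z_j)$ has upper limit at most $C\varepsilon^{2-p}$. The weighted sum has mean zero and, by orthogonality of the signs, satisfies the same bound.

Now let $T\to\infty$ and then $\varepsilon\to0$. For each lag, $U_m/u$ and its $B$ replicates converge jointly to $(\xi,\xi^{*1},\ldots,\xi^{*B})$, where the $\xi^{*b}$ share the points $x_j$ and have independent signs. The limits at different lags are independent. Since $T^{1/\alpha}=o(u)$, Lemma~\ref{lem_red} proves Theorem~\ref{thm_stable}.

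The union of $L$ independent copies of $\{x_j\}$ has the law of $\{L^{1/p}x_j\}$. Summing over the lags therefore only multiplies the limit vector by $L^{1/p}$. Let $\xi_+$ and $\xi_-$ be the compensated sums of the points with $w_j=1$ and $w_j=-1$, respectively. They are independent copies of $2^{-1/p}\xi$, and
\begin{equation}\label{eq_pm}
\xi=\xi_++\xi_-,\qquad\xi^*=\xi_+-\xi_-.
\end{equation}
In particular $\xi-\xi^*=2\xi_-$ has a continuous law, and \eqref{eq_mom} gives $\pi_T\dto\pi_\alpha$.
\end{proof}

\begin{proof}[\bf Properties of $\pi_\alpha$]
By \eqref{eq_pm} and symmetry of the signs,
\[
\pi_\alpha=\Pr(\xi_-\le0\mid\{x_j\})=\Pr(\xi_+\le0\mid\{x_j\}).
\]
A mean-zero stable variable of index $p\in(1,2)$ without negative jumps is positive with probability $1-1/p$ \citep[Section~VIII.1]{Bertoin96}. This proves $(a)$. On $\{\pi_\alpha\le\gamma\}$, the conditional probability that $\xi_+$ and $\xi_-$ are both positive is at least $1-2\gamma$. The unconditional probability is $(1-1/p)^2$, which proves $(b)$.

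For $(c)$ it suffices to show that $\E\pi_\alpha^{-1-\delta}<\infty$ for some $\delta>0$. For $\theta>0$, put
\[
\Lambda(\theta)=\theta\xi-\sum_j\log\cosh(\theta x_j),\qquad N(\theta)=\sum_j\min(\theta^2x_j^2,1).
\]
If $\xi\le0$, then $\pi_\alpha\ge1/2$. Suppose that $\xi>0$, condition on $\{x_j\}$, and tilt the law of the signs by $e^{\theta\xi^*}$. Under the tilted law, $\xi^*$ has mean $g(\theta)=\sum_jx_j\tanh(\theta x_j)$ and variance $\sum_jx_j^2/\cosh^2(\theta x_j)\le N(\theta)/\theta^2$.

Since $\sum x_j^2<\infty=\sum x_j$, the continuous function $g(\theta)-2N(\theta)^{1/2}/\theta$ is negative near zero and tends to infinity. Choose $\theta$ at which it equals $\xi$. By Chebyshev's inequality, the event $\xi\le\xi^*\le\xi+4N(\theta)^{1/2}/\theta$ has tilted probability at least $3/4$. Undoing the tilt, for any $\delta\in(0,1)$,
\begin{equation}\label{eq_tilt}
\pi_\alpha\ge\tfrac34\exp\{-\Lambda(\theta)-4N(\theta)^{1/2}\}\ge\tfrac34e^{-4/\delta}\exp\{-\Lambda(\theta)-\delta N(\theta)\}.
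\end{equation}

For non-random $\theta$, the exponential formula for Poisson processes gives $\E\exp\{a\Lambda(\theta)+bN(\theta)\}=\exp\{\theta^p\psi(a,b)\}$ for $a,b\ge0$, where
\[
\psi(a,b)=\int_0^\infty\big\{(1+\tanh x)^ae^{b\min(x^2,1)}-1-ax\big\}\,px^{-p-1}\,\mathrm dx.
\]
The function $\psi$ is continuous, and $\psi(1,0)<0$ because $\tanh x<x$. Choose $\delta\in(0,1)$ so that, with $a=1+\delta$, both $\psi(a,8\delta)$ and $\psi(a^2,8\delta)$ are negative.

The functions $\Lambda(\theta)/\theta$ and $N(\theta)/\theta^2$ are non-increasing. So, for $a^j\le\theta\le a^{j+1}$,
\[
e^{a\{\Lambda(\theta)+\delta N(\theta)\}}\le e^{a\Lambda(a^j)+8\delta N(a^j)}+e^{a^2\Lambda(a^j)+8\delta N(a^j)}.
\]
The expectations of the right-hand sides are summable over $j\ge0$. For $\theta\le1$, the inequality $y-\log\cosh y\le\log2$ gives $\Lambda(\theta)+\delta N(\theta)\le|\xi_0|+2N(1)$, where $\xi_0$ is the compensated sum of the points $x_j\le1$. This bound has all exponential moments. Hence $\E\sup_\theta e^{a\{\Lambda(\theta)+\delta N(\theta)\}}<\infty$, and \eqref{eq_tilt} gives $\E\pi_\alpha^{-a}<\infty$.
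\end{proof}

\subsection{Proof of Theorems~\ref{thm_low} and~\ref{thm_blow}}

Here $k(X,X')$ has no mean, so we work with the uncentred arrays. Put $S_1=\sum_{i\ne j}k_{ij}l_{ij}$ and $S_2=\sum_ik_{i\cdot}l_{i\cdot}$. Write
\[
a_{ij}=k_{ij}-g_i-g_j+g,\qquad g_i=\frac{k_{i\cdot}}{n-2},\qquad g=\frac{k_{\cdot\cdot}}{(n-1)(n-2)},
\]
and define $g_i'$ and $g'$ from $l_{ij}$ in the same way. By Lemma~\ref{lem_kernel}$(a)$,
\begin{equation}\label{eq_theta}
k_{ij}\le2\rho_i^\theta\rho_j^{1-\theta}\qquad(0\le\theta\le1).
\end{equation}

\begin{proof}[\bf The case $\alpha=1/2$]
The function $\mu(x)=\E k(x,X)$ is still finite. We have $\mu(x)\le C\rho(x)^{1/2}$ and $\E k(x,X)^2\le C\rho(x)^{3/2}$. By (T1) and (T2), for $\beta>1/2$ and $0\le\beta'<\beta$,
\begin{equation}\label{eq_sums}
\sum_i\rho_i^{1/2}=O_p(T\log T),\qquad\sum_i\rho_i^\beta(\rho_i')^{\beta'}=O_p(T^{2\beta}),\qquad\sum_iR_i^\beta\prec T^{2\beta}.
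\end{equation}
The same holds with $\rho_i$ and $\rho_i'$ interchanged.

\emph{Step 1: truncated means.} Write $k=k(X,X')$, and let
\[
m_1(r)=\E\{k\ind(\rho\le r)\},\qquad m_2(r)=\E\{k\ind(\rho\le r,\rho'\le r)\}.
\]
Then $m_2(r)\le m_1(r)\le\E\{k\ind(k\le2r)\}\sim\kappa\log r$, by Lemma~\ref{lem_kernel}. The outer two quantities differ by at most $4\Pr(\rho>r)\E\min(\rho',r)=O(1)$. Hence $m_j(r)\sim\kappa\log r$ for $j=1,2$, and
\[
\int_{[1,r]}m_j(r/s)\,\mathrm dm_j(s)\sim\tfrac12\kappa^2(\log r)^2.
\]
For $j=1$ this integral is $\E\{\mu(X)\mu(Y)\ind(R\le r)\}$. The mean of
\[
F=k(X,X')k(Y,Y')\ind\{R(Z)\le r,\ R(Z')\le r\}
\]
lies between the two integrals.

\emph{Step 2: the three terms of \eqref{eq_id}.} First let $r=T^2\log T$. With probability tending to one, all $\rho(X_t)\le r$. The correspondingly truncated version of $k_{\cdot\cdot}$ has mean $n(n-1)m_2(r)$ and variance $O(T^2r+T^3r^{1/2})=O(T^4\log T)$. Thus $k_{\cdot\cdot}/(T^2\log T)\pto2\kappa$, and the same holds for $l_{\cdot\cdot}$.

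Next let $r=T^2(\log T)^{5/2}$. By (T1), all $R_i\le r$ with probability tending to one. Since $F\le4r$, (T1) also gives $\E F^2=O(r\log r)$ and
\[
\E F_1^2\le C\E\{R\ind(R\le r)\}=O(r^{1/2}\log r).
\]
By Lemma~\ref{lem_var}, the sum of $F$ over $\cE_m$ has variance $O\{T^4(\log T)^{7/2}\}$. By \eqref{eq_theta} with $\theta=1/3$, each term of $S_1$ with $|i-j|\le8M$ is at most $4$ times a product of independent copies of $\rho^{2/3}$. These $O(T)$ terms therefore have a sum $\prec T^{4/3}$. Step~1 now gives $S_1/(T\log T)^2\pto2\kappa^2$.

With the same truncation, the $m$-dependent sum $\sum_i\mu(X_i)\mu(X_{i-m})$ has variance $O(Tr^{1/2}\log r)=O\{T^2(\log T)^{9/4}\}$. Divided by $T(\log T)^2$, it thus tends to $2\kappa^2$ in probability. Bernstein's inequality given $X_i$ and a union bound show that, with probability tending to one, for all $i$,
\[
\Big|\frac{k_{i\cdot}}{n-1}-\mu(X_i)\Big|\le\epsilon_i:=C\Big\{\rho_i^{3/4}\Big(\frac{\log T}T\Big)^{1/2}+\rho_i\frac{\log T}T\Big\}.
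\]
Let $\epsilon_i'$ be the corresponding bound for $l_{i\cdot}$. By \eqref{eq_sums}, the sums $\sum_i\epsilon_i\mu(X_{i-m})$ and $\sum_i\epsilon_i'\mu(X_i)$ are $O_p(T\log T)$, and $\sum_i\epsilon_i\epsilon_i'\prec T^{1/2}$. Hence $S_2/\{T^3(\log T)^2\}\pto2\kappa^2$. Substituting in \eqref{eq_id},
\[
V_{T,m}/(\log T)^2\pto2\kappa^2-4\kappa^2+4\kappa^2=2\kappa^2.
\]

\emph{Step 3: the bootstrap.} Use \eqref{eq_theta} with $\theta=1/2$, $3/8$ and $5/8$, together with \eqref{eq_sums}. Uniformly in $i$,
\[
g_i+g\le O_p(\log T)\rho_i^{1/2},\qquad g_i+g\le O_p(T^{1/4})\rho_i^{3/8},\qquad\sum_{j\ne i}k_{ij}^2\le O_p(T^{3/2})\rho_i^{5/4}.
\]
The same holds for the lagged array. Applying \eqref{eq_sums} again,
\begin{gather*}
\sum_{i\ne j}k_{ij}^2(g_i'+g')^2=O_p\{T^4(\log T)^2\},\qquad\sum_{i\ne j}(g_i+g)^2(g_j'+g')^2=O_p(T^4),\\
T\sum_i(g_i+g)^2(g_i'+g')^2\prec T^3.
\end{gather*}
For separated pairs, $k_{ij}^2l_{ij}^2$ has tail $O(x^{-1/2}\log x)$, and the other pairs contribute $\prec T^{8/3}$. So (T2) gives $\sum_{i\ne j}k_{ij}^2l_{ij}^2=O_p\{T^4(\log T)^2\}$. These bounds and their symmetric versions show that $\sum_{i\ne j}a_{ij}^2b_{ij}^2=O_p\{T^4(\log T)^2\}$.

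Thus $P_T^*$ has conditional mean zero and conditional variance $O_p\{(\log T)^2\}$. Since $P_T/(\log T)^2\pto2L\kappa^2$, Chebyshev's inequality gives $\pi_T=O_p\{(\log T)^{-2}\}$.
\end{proof}

\begin{proof}[\bf The case $\alpha<1/2$]
By Lemma~\ref{lem_kernel}$(a)$, $0<Q\le4\sum_bb\|J_b\|$, and this series converges because $1/\alpha>2$. Let $u=T^{1/\alpha}$.

\emph{Step 1: expansion.} By (T2), $\sum_iR_i^{1/2}\prec u^{1/2}$. Hence \eqref{eq_theta} with $\theta=1/2$ gives
\[
S_1\prec u,\qquad S_2\prec u^{3/2},\qquad k_{\cdot\cdot}l_{\cdot\cdot}\prec u^2.
\]
As $T^2/u$ is a negative power of $T$, we obtain $S_1+S_2/T=o_p(u^2/T^2)$.

For signs $w_i$, let $\bar w=n^{-1}\sum_iw_i$, $k^w=\sum_iw_ik_{i\cdot}$ and $k^{ww}=\sum_{i\ne j}w_iw_jk_{ij}$, with similar notation for $l$. Expand $\sum w_iw_ja_{ij}b_{ij}$. The terms of the forms $k_{ij}l_{ij}$, $k_{ij}g_i'$, $l_{ij}g_i$ and $g_ig_i'$ have absolute sum $O(S_1+S_2/T)$. Collecting the others,
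\begin{equation}\label{eq_exp}
\begin{aligned}
T^2\sum_{i\ne j}w_iw_ja_{ij}b_{ij}={}&l_{\cdot\cdot}k^{ww}+k_{\cdot\cdot}l^{ww}+2k^wl^w\\
&-2\bar w(l_{\cdot\cdot}k^w+k_{\cdot\cdot}l^w)+\bar w^2k_{\cdot\cdot}l_{\cdot\cdot}+o_p(u^2).
\end{aligned}
\end{equation}
For $w\equiv1$ the right-hand side is $k_{\cdot\cdot}l_{\cdot\cdot}+o_p(u^2)$. For Rademacher weights, $\bar w\pto0$.

\emph{Step 2: joint convergence.} Let $t_1,t_2,\ldots$ be the times of the observations in decreasing order of norm, with ties broken at random. By Assumption~\ref{assR}, the points $X_t/u$ with norm above any $\varepsilon>0$ converge to a Poisson process with intensity $\nu$ on that set. So $(X_{t_a}/u)_{a\le K}\dto(J_a)_{a\le K}$ for each $K$.

By exchangeability, with probability tending to one, $t_1,\ldots,t_K$ are farther than $M$ from one another and from $1$ and $T$. The observation $X_{t_a}$ carries the sign $w_{t_a,m}$ in the array $k_{ij}$ and the sign $w_{t_a+m,m}$ in the array $l_{ij}$. On this event, these $2KL$ signs are independent.

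The pairs whose smaller norm is at most $\varepsilon u$ contribute to $k_{\cdot\cdot}$ and $l_{\cdot\cdot}$ an amount with mean at most $CT^2(\varepsilon u)^{1-2\alpha}=C\varepsilon^{1-2\alpha}u$. The number of norms above $\varepsilon u$ is $O_p(1)$. Hence the pairs outside the $K$ largest observations are negligible as $K\to\infty$. It follows that
\[
u^{-1}(k_{\cdot\cdot},\,k^w,\,k^{ww})\dto Q\Big(1,\ \sum_aq_aw_a,\ \sum_{a\ne b}q_{ab}w_aw_b\Big).
\]
This holds jointly with the array $l_{ij}$, over the lags and over any fixed number of replicates, with the same $J$ and independent signs.

By \eqref{eq_exp}, $T^4u^{-2}(V_{T,m},V_{T,m}^*)$ converges to $Q^2(1,W)$, jointly in the same sense. This proves Theorem~\ref{thm_low}$(b)$.

\emph{Step 3: no ties.} Given $J$, the law of $W$ has no atoms. Suppose to the contrary that $\{W=x\}$ has positive probability. This event can be approximated in probability by events depending on finitely many signs. So, for all large $a\ne b$, with positive probability $W=x$ for all four values of $(w_a,w_b)$. But the mixed second difference of $W$ in $(w_a,w_b)$ equals $8q_{ab}$. By Lemma~\ref{lem_kernel}$(a)$, it is positive for some pair among any three indices, a contradiction. Hence \eqref{eq_mom} gives $\pi_T\dto\pi_{\alpha,L}$.

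\emph{Step 4: bounds on the limit.} Given $J$, the variable $W$ is the average, with weights $q_{ab}q_{a'b'}$, of
\[
w_aw_b+w'_{a'}w'_{b'}+\tfrac12(w_a+w_b)(w'_{a'}+w'_{b'}).
\]
Each of these takes the values $4$, $0$ and $-2$ with probabilities $1/8$, $5/8$ and $1/4$. By Jensen's inequality,
\[
\E\{e^{(W-1)/4}\mid J\}\le\tfrac18e^{3/4}+\tfrac58e^{-1/4}+\tfrac14e^{-3/4}<0.87.
\]
Markov's inequality gives $\pi_{\alpha,L}\le0.87^L$.

Finally, $\E(W\mid J)=0$ and $\E(W^2\mid J)=4\sum_{a\ne b}q_{ab}^2+4(\sum_aq_a^2)^2\le8\max_aq_a$. Thus $\pi_{\alpha,L}\le8\max_aq_a$. By Lemma~\ref{lem_kernel}$(a)$ and counting triples, for $N\ge3$ at least a third of the pairs in $\{N+1,\ldots,2N\}$ satisfy $k(J_a,J_b)\ge\|J_{2N}\|/4$. Therefore
\[
\max_aq_a\le\frac{24\sum_b\Gamma_b^{-1/\alpha}}{\sum_{N=4,8,16,\ldots}N(N-1)\Gamma_{2N}^{-1/\alpha}}.
\]
The right-hand side involves none of $L$, $c$ and $\Theta$. As $\alpha\uparrow1/2$, its numerator has a finite limit. Its denominator tends to infinity by Fatou's lemma, since $\Gamma_N/N\to1$ almost surely. Bounded convergence gives $\E\pi_{\alpha,L}\to0$ with the stated uniformity.
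\end{proof}

\end{document}
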